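# This House Proves that Debating Leagues are Hard by One Point, and by Many in Larger Rooms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann and Wiese showed that it is NP-hard to decide whether a team can still win a debating league, even with at most two remaining matches per team. We ask how far this hardness extends to the *margin* by which the team must lose. We consider leagues with a fixed schedule in which each match ranks $r$ teams and awards them $r-1,\dots,1,0$ points. For debating, where $r=4$, the hardness cannot be strengthened by a single point: for any schedule, we find in polynomial time an outcome whose margin is within one point of the optimum. Larger matches behave differently. For every sufficiently large fixed $r$, it is NP-hard to distinguish a team that can win from one that must finish $\Omega(\log r/\log\log r)$ points behind the leader, even with at most two remaining matches per team. This is optimal up to the factor $\log\log r$, since we give an algorithm with additive error $O(\log r)$ for this case. Without a bound on the number of remaining matches, the best additive error achievable in polynomial time is $\Theta(r)$, unless $\mathsf P=\mathsf{NP}$.

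## 1 Introduction

A league has one champion and many other teams. Their supporters spend the early part of the season calculating whether the title is still possible, and the later part calculating how narrow the defeat can be made. The first calculation has been studied since the sixties [20]. The second deserves attention too, particularly in debating, where the losers are trained to argue that it was close.

In British Parliamentary debating, four teams share a room and leave it with three, two, one and zero points. Neumann and Wiese [17] proved that it is NP-hard to decide whether a given team $t_1$ can still win a league in this format, even if no team has more than two matches left. They proved the same for three teams per match. Their reduction separates leagues in which $t_1$ can win from leagues in which it must finish at least one point behind.

Is one point all that is hard, or can it also be hard to tell a possible champion from a team that will be soundly beaten? Multiplying all points by a hundred would be cheating, so we keep adjacent places one point apart. The answer then depends on the parameter that Neumann and Wiese brought to the elimination problem: the number $r$ of teams in a match.

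### 1.1 Our contribution

The *deficit* $\Delta$ of $t_1$ is the smallest margin by which it can finish behind the leader. An algorithm has *error* $k$ if it always finds an outcome in which this margin is at most $\Delta+k$. As in [17], the current scores and the remaining schedule are arbitrary and part of the input. In all our lower bounds, $r$ is a constant.

| Teams per match | Matches left per team | NP-hard error | Error in polynomial time |
|---|---|---|---|
| $r=3,4$ | at most two, or unbounded | $0$ (by [17]) | $1$ (Corollary 15) |
| large $r$ | at most two | $\Omega(\log r/\log\log r)$ (Theorem 2) | $O(\log r)$ (Theorem 10) |
| large $r$ | unbounded | $\Omega(r)$ (Theorem 11) | $\lfloor (r-1)/2\rfloor$ (Theorem 14) |

Our main result is the lower bound in the second row. Two matchdays suffice to make any prescribed margin hard, provided that the matches have a large enough constant size. We determine the necessary size up to a logarithmic factor in the exponent. The first row is exact and the third is tight up to a constant factor. We do not close the gap of $\log\log r$ in the second row.

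The obstacle to such a lower bound is that the usual gadgets are fragile. They use auxiliary teams to occupy certain places in a match. If every team may score $k$ extra points, the auxiliary teams can all move up by $k$ places, and $k$ other teams can drop to the very bottom. A small error in the points thus buys $k$ complete exceptions in *every* match. We overcome this in two steps. We send information through groups of teams that are large enough to survive these exceptions. We then arrange tests in a tree inside a single match, so that inconsistent information costs one point on each of $k+1$ levels.

### 1.2 Other related work

For two teams per match and one point per win, Schwartz [20] solved the elimination problem with flows. Wayne [21] and Gusfield and Martel [12] showed that a single threshold separates the eliminated teams from the others. Kern and Paulusma [14] classified the complexity of general scoring rules for two teams. For the leagues considered here, we know of no earlier hardness result for fixed $r$ with a gap of more than one point.

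If all matches involve the same teams, our problem is essentially coalitional manipulation of the Borda rule, with teams as candidates and matches as manipulators. It is NP-hard for two manipulators [3, 8], but polynomial for a fixed number of candidates [7]. For $d$ manipulators, Keller, Hassidim and Hazon [13] round a configuration LP with additive error $O(d\sqrt{r\log r})$. Theorem 10 uses the same kind of LP, applies to arbitrary schedules, and has a smaller error for constant $d$ and large $r$.

Additive hardness was recently established for bin packing. OpenAI [18] ruled out every additive constant, with a proof that also uses trees, and Doron-Arad [9] obtained a gap of $\Omega(\log^*\mathrm{OPT})$ with three items per bin. There the number of item sizes grows with the input, whereas our matches have only constantly many places.

Several of our tools are borrowed. The descent in our tree follows Hoffman's example in discrepancy theory (see [16]). Chuzhoy and Naor [6] combined nested intervals with the Raz verifier to prove hardness of machine minimization. The reduction in Section 3 uses the conflict graph of [11] and the heavy and light jobs of Chakrabarty, Khanna and Li [5]. Our two rounding procedures adapt the arguments of Beck and Fiala [2] and Bohus [4], and the forest rounding of Lenstra, Shmoys and Tardos [15].

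## 2 Two Remaining Matches

We start with the formal setting. An *$r$-league* $(T,M,s)$ consists of teams $T=\{t_1,\dots,t_n\}$, a list $M$ of remaining matches, each a set of $r$ teams, and an integer score $s_t$ for every team $t$. An *outcome* assigns, in each match, the values $0,\dots,r-1$ bijectively to its teams. The final score of a team is its current score plus the values it receives.

**Definition 1.** The *deficit* $\Delta$ of an $r$-league is the minimum, over all outcomes, of the highest final score minus the final score of $t_1$.

Thus $\Delta\ge0$. The problem DebatingLeague of [17] asks whether a $4$-league has $\Delta=0$.

**Theorem 2.** *There is a constant $c_0$ such that for all fixed integers $k\ge1$ and $r\ge(2k)^{c_0k}$, it is NP-hard to distinguish $r$-leagues with $\Delta=0$ from $r$-leagues with $\Delta>k$. This holds even if there are only two matchdays and each team plays at most once on each of them. In particular, for large $r$ one can take $k=\Omega(\log r/\log\log r)$.*

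We reduce from Label Cover. An instance consists of a bipartite graph with sides $A$ and $B$, label sets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{uv}:\Sigma_A\to\Sigma_B$ for each edge $uv$ with $u\in A$ and $v\in B$. A labeling $\sigma$ gives each vertex a label from the set of its side. It *satisfies* $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$.

**Theorem 3** ([1, 19], see [10])**.** *There is an integer constant $a$ such that for every fixed integer $k\ge1$ it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $1/(k+1)$ fraction of the edges. This holds even if both label sets have size at most $N:=(2k)^a$, all degrees lie between $1$ and $N$, and all vertices in $A$ have the same degree.*

This is the $j$-fold parallel repetition of the clause–variable game for 3SAT-5, with $j=O(\log 2k)$. It has degrees $3^j$ and $5^j$, label sets of sizes $7^j$ and $2^j$, and soundness $2^{-\Omega(j)}$.

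In the leagues that we construct, $t_1$ has no matches left. For any other team $t$ we specify only its *allowance* $s_{t_1}-s_t$. Then $\Delta\le k$ if and only if there is an outcome in which no team exceeds its allowance by more than $k$. A *filler* is a team that plays just one match. A filler with allowance $r-1$ can take any place, and we call it *free*.

Our first gadget uses fillers to limit how many of the other teams can take low places.

**Proposition 4.** *Let $m,k\ge1$ be integers, $U=2m+k+1$ and $r\ge m(U+1)$. Let $X$ be a set of at most $m$ teams, and let $b(1),\dots,b(m)\in\{0,\dots,m\}$. We can add fillers to $X$ to form a match of $r$ teams with the following properties.*

*(a) Suppose that each $t\in X$ has a level $\ell(t)\in\{0,\dots,m\}$, and that for each $x\in\{1,\dots,m\}$ at most $b(x)$ teams have a level below $x$. Then the match can be ranked so that no filler exceeds its allowance and each $t\in X$ receives at most $\ell(t)U+m$ points.*

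*(b) If no filler exceeds its allowance by more than $k$, then for each $x\in\{1,\dots,m\}$ at most $b(x)+k$ teams of $X$ receive fewer than $xU$ points.*

*Proof.* Put $F(0)=0$ and $F(x)=xU-b(x)$. This function is increasing since $U>m$. For $x=1,\dots,m$ we add $F(x)-F(x-1)$ fillers of *type* $x$, with allowance $xU-1$. We now have at most $m+mU\le r$ teams, and we complete the match with free fillers.

For (a), rank the teams from the bottom as follows: level $0$, type $1$, level $1$, type $2$, and so on up to level $m$, and then the free fillers. Up to and including the fillers of type $x$ there are at most $F(x)+b(x)=xU$ teams. So these fillers receive at most $xU-1$ points, and the teams of level $x$ receive at most $xU+m$ points. The latter bound also holds for $x=0$.

For (b), consider the $F(x)$ fillers of type at most $x$ together with the teams of $X$ that receive fewer than $xU$ points. They all receive distinct values in $\{0,\dots,xU+k-1\}$. Hence at most $xU+k-F(x)=b(x)+k$ of them belong to $X$. ∎

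This gadget lets us speak about intervals instead of teams. An *interval system* consists of disjoint *lines*, each a copy of an initial segment of the positive integers, and a family of *intervals*. An interval is a nonempty set of consecutive points of one line, and several intervals may consist of the same points. The intervals are partitioned into *groups*. The intervals of one group must have the same length, but may lie on different lines. Each line $L$ has an integer *capacity* $\operatorname{cap}(L)\ge0$, and each group $G$ has a *quota* $q(G)\in\{0,\dots,|G|\}$. A selection of intervals is *$k$-feasible* if

- it contains at least $q(G)-k$ intervals of every group $G$, and
- every point of every line $L$ lies in at most $\operatorname{cap}(L)+k$ selected intervals.

The system is *$m$-bounded* if every line has at most $m$ points and at most $m$ intervals, and every group has at most $m$ intervals.

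**Lemma 5.** *Let $m,k\ge1$ and $r\ge m(2m+k+2)$ be fixed. From an $m$-bounded interval system we can construct in polynomial time an $r$-league with two matchdays such that the following holds. If there is a $0$-feasible selection, then $\Delta=0$. If $\Delta\le k$, then there is a $k$-feasible selection.*

*Proof.* Let $U=2m+k+1$. For an interval $I=\{e-\lambda+1,\dots,e\}$ we create a team $t_I$ with allowance $eU+2m$. All matches come from Proposition 4.

- On the first matchday, the teams of each group $G$ play a match. If their intervals have length $\lambda$, we use $b(x)=|G|-q(G)$ for $x\le\lambda$, and $b(x)=m$ otherwise.
- On the second matchday, the teams of each line $L$ play a match. We use $b(x)=\min\{m,R(x)+\operatorname{cap}(L)\}$, where $R(x)$ counts the intervals on $L$ whose right endpoint is smaller than $x$.

Consider a $0$-feasible selection. If $I$ is selected, give $t_I$ level $\lambda$ in its group match and level $e-\lambda$ in its line match. Otherwise give it the levels $0$ and $e$. In a group match, the teams below a level $x\le\lambda$ are those of the unselected intervals. In a line match, the teams below level $x$ are those counted by $R(x)$ and those whose interval is selected and contains $x$. So Proposition 4(a) applies to every match. The two levels of $t_I$ add up to $e$, so it receives at most $eU+2m$ points. Hence $\Delta=0$.

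Conversely, consider an outcome in which no allowance is exceeded by more than $k$. Select $I$ if $t_I$ receives at least $\lambda U$ points in its group match. By Proposition 4(b) with $x=\lambda$, at least $q(G)-k$ intervals of each group $G$ are selected.

In total, $t_I$ receives at most $eU+2m+k<(e+1)U$ points. If $I$ is selected, it therefore receives fewer than $(e-\lambda+1)U$ points in its line match. Now fix a point $x$ of a line $L$. In the match of $L$, the $R(x)$ teams with $e<x$ receive fewer than $xU$ points, and so do the teams of all selected intervals containing $x$. These two sets of teams are disjoint. By Proposition 4(b), the second has size at most $b(x)+k-R(x)\le\operatorname{cap}(L)+k$. ∎

Next we turn an instance from Theorem 3 into an interval system. Put
$$K=(2N+1)k+1,\qquad D=k+1,\qquad Q=N^3K,\qquad W=Q^D .$$
Every line will have $W$ points. Intuitively, each vertex of $A$ chooses a label and announces it throughout the trees of its neighbors. A tree becomes overloaded if the announced labels project to too many different values.

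**Trees.** For each $v\in B$ we create a line of capacity $D$, the *tree* of $v$. The whole line is the *window* of depth $0$. A window of depth $j<D$ is called *inner*. It is cut into $Q$ consecutive windows of equal length and depth $j+1$, its *children*. Windows of depth $D$ are single points. Each inner window $w$ gets two kinds of intervals.

- For each $\beta\in\Sigma_B$ there is a *cover* $C(w,\beta)$, which is a union of $N^2K$ consecutive children of $w$. We choose the covers of $w$ pairwise disjoint, which is possible since $|\Sigma_B|N^2K\le Q$. They form a group with quota $|\Sigma_B|-1$.
- For each neighbor $u$ of $v$ and each $\alpha\in\Sigma_A$ there are $K$ *probes of $(w,u,\alpha)$*. Each of them is a single child of $w$ inside $C(w,\pi_{uv}(\alpha))$. There are at most $N^2$ pairs $(u,\alpha)$, so we can use distinct children for all probes of $w$.

**Hubs.** For each $u\in A$ and $\alpha\in\Sigma_A$ we create a line of capacity $K$, the *hub* of $(u,\alpha)$. It also carries two kinds of intervals.

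- There are $K$ *choice intervals*, each equal to the whole line. For each $u$, the choice intervals of all its hubs form one group with quota $K$.
- For each inner window $w$ in the tree of a neighbor of $u$, we reserve a segment of the hub that is as long as a child of $w$. There are $K$ *relays of $(w,u,\alpha)$*, each equal to this segment. The $K$ relays and the $K$ probes of $(w,u,\alpha)$ form a group with quota $K$.

We choose the reserved segments of a hub pairwise disjoint. They fit, because their total length is at most
$$N\sum_{j=0}^{D-1}Q^j\,Q^{D-j-1}=NDQ^{D-1}\le W.$$
This completes the construction. Every interval lies in exactly one group, and the intervals of each group have equal length.

**Lemma 6.** *If a labeling $\sigma$ satisfies all edges, then there is a $0$-feasible selection.*

*Proof.* For each $u\in A$, select the choice intervals of $(u,\sigma(u))$. For each triple $(w,u,\alpha)$, select its probes if $\alpha=\sigma(u)$, and its relays otherwise. In the tree of $v$, select all covers $C(w,\beta)$ with $\beta\ne\sigma(v)$. Every quota is met.

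On a hub we have selected either only choice intervals or only relays, so each point lies in at most $K$ selected intervals. Now consider an inner window $w$ in the tree of $v$. Since $\sigma$ satisfies all edges, the selected probes of $w$ lie in the unselected cover $C(w,\sigma(v))$. Hence the selected covers and probes of $w$ are pairwise disjoint subsets of $w$. A point lies in exactly $D$ inner windows, and thus in at most $D$ selected intervals. ∎

**Lemma 7.** *If there is a $k$-feasible selection, then some labeling satisfies at least a $1/(k+1)$ fraction of the edges.*

*Proof.* For each $u\in A$, at least $K-k=2Nk+1$ choice intervals are selected. So at least $2k+1$ of them lie on one hub. Let $\sigma(u)$ be the label of such a hub.

Let $w$ be an inner window in the tree of a neighbor of $u$. The hub of $(u,\sigma(u))$ has capacity $K$, so at most $K+k-(2k+1)=K-k-1$ relays of $(w,u,\sigma(u))$ are selected. Their group contains at least $K-k$ selected intervals. Therefore at least one probe of $(w,u,\sigma(u))$ is selected.

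For $v\in B$, let $\Lambda(v)$ be the set of all labels $\pi_{uv}(\sigma(u))$, where $u$ ranges over the neighbors of $v$. We claim that $|\Lambda(v)|\le k+1$. Suppose not, and let $w$ be any inner window in the tree of $v$. At most $k+1$ covers of $w$ are unselected. So $C(w,\pi_{uv}(\sigma(u)))$ is selected for some neighbor $u$, and this cover contains a selected probe of $(w,u,\sigma(u))$. Thus $w$ has a child that is itself a selected probe and lies in a selected cover of $w$.

Start at depth $0$ and move to such a child $D$ times. We arrive at a point that lies in $D$ selected covers and $D$ selected probes. Since $2D=D+k+1$, this contradicts $k$-feasibility and proves the claim.

Finally, let $\sigma(v)$ be a label that occurs most often as $\pi_{uv}(\sigma(u))$. By the claim, it satisfies at least a $1/(k+1)$ fraction of the edges at $v$. ∎

It remains to bound the size of the matches. A tree has at most $2Q^{D-1}$ inner windows. So it carries at most $2Q^{D-1}(N+N^2K)\le4W$ intervals, and a hub carries at most $K+2Q^{D-1}NK\le3W$ intervals. A group has at most $2NK\le2W$ intervals. Hence the system is $m$-bounded for $m=4Q^{k+1}$. This number depends only on $k$, and not on the size of the Label Cover instance.

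Since $Q=(2k)^{O(1)}$, we have $m(2m+k+2)\le(2k)^{c_0k}$ for an absolute constant $c_0$. For fixed $k$ and $r$, the construction takes polynomial time. By Lemmas 5, 6 and 7, it maps the two cases of Theorem 3 to leagues with $\Delta=0$ and $\Delta>k$, respectively. This proves Theorem 2.

### 2.1 An almost matching algorithm

We now show that the gap in Theorem 2 cannot be raised beyond $O(\log r)$, unless $\mathsf P=\mathsf{NP}$. More generally, we allow $d\ge1$ remaining matches per team.

Let $\omega$ be the minimum, over all outcomes, of the highest final score. Let $\mu$ be the final score of $t_1$ if it wins all its matches. The following standard observation (compare [12, 21]) holds for every schedule and shows that it suffices to approximate $\omega$.

**Lemma 8.** *We have $\Delta=\max\{0,\omega-\mu\}$. An outcome with highest score at most $\omega+k$ can be turned in polynomial time into one in which $t_1$ is at most $\Delta+k$ points behind the leader.*

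*Proof.* In every outcome the leader has at least $\omega$ points and $t_1$ has at most $\mu$, so $\Delta\ge\max\{0,\omega-\mu\}$. Given an outcome with highest score at most $\omega+k$, swap $t_1$ with the winner in each of its matches. No other team gains, so $t_1$ is now at most $\max\{0,\omega+k-\mu\}\le\Delta+k$ points behind. The case $k=0$ gives the formula for $\Delta$. ∎

Fix an integer $z$. A *plan* for a team $t$ specifies a value $p_g\in\{0,\dots,r-1\}$ for each of its matches $g$, such that $s_t+\sum_g p_g\le z$. We use a variable $y_{t,p}\ge0$ for each team $t$ and each of its plans $p$, with the constraints
$$\sum_p y_{t,p}=1\qquad\text{for all }t\in T,\tag{1}$$
$$\sum_{t\in g}\ \sum_{p:\,p_g\le x}y_{t,p}\le x+1\qquad\text{for all }g\in M,\ x\in\{0,\dots,r-1\}.\tag{2}$$

An optimal outcome shows that this system is feasible for $z=\omega$. We try $z=\max_t s_t,\dots,\max_t s_t+d(r-1)$ and take a basic solution for the smallest feasible value, so that $z\le\omega$. The variables of one team occur in at most $dr+1$ constraints, and the columns of the positive variables are linearly independent. So each team has at most $dr+1$ positive variables. The teams of one match therefore have at most $2dr^2$ positive variables together.

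**Lemma 9.** *In polynomial time we can round this solution to a $0/1$ vector that satisfies (1) and violates each constraint (2) by at most $\rho:=4d\log_2(4dr^2)$.*

*Proof.* Call a variable *floating* if it lies strictly between $0$ and $1$. We only ever change floating variables. A variable belongs to all matches of its team.

Each match $g$ goes through its own sequence of phases. At the start of a phase, it sorts its floating variables by $p_g$ and cuts the list into consecutive *blocks* of size $4d$. Fewer than $4d$ variables are left over at the end. The phase ends as soon as at most half of the variables in the list are floating. If any are still floating, the next phase starts immediately. Thus $g$ has at most $1+\log_2(2dr^2)$ phases.

In each step we preserve the sum of the variables of every team and of every current block. Suppose that $f>0$ variables are floating. By (1), a team with a floating variable has at least two of them, so the teams impose at most $f/2$ equations. A match with $f_g>0$ floating variables has fewer than $2f_g/(4d)$ blocks. Since $\sum_g f_g\le df$, the blocks impose fewer than $f/2$ equations. Hence some nonzero direction preserves all these sums. We move in this direction until another variable reaches $0$ or $1$, and we repeat until no variable is floating.

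Consider one phase of $g$ and a value $x$. The variables with $p_g\le x$ form an initial part of the sorted list. This part consists of complete blocks and fewer than $4d$ further variables. So the left-hand side of (2) changes by less than $4d$ during the phase. Summing over the phases gives the bound. ∎

After rounding, every team has exactly one plan. We rank each match $g$ from the bottom in increasing order of $p_g$. If a team with planned value $p_g$ receives $i$ points, then at least $i+1$ teams have a planned value of at most $p_g$. Lemma 9 gives $i\le p_g+\rho$. So every final score is at most $z+d\rho\le\omega+d\rho$. Together with Lemma 8, this yields the following.

**Theorem 10.** *For $r$-leagues with at most $d$ remaining matches per team, there is an algorithm with error $4d^2\log_2(4dr^2)$ whose running time is polynomial in $r^d$ and the input size. For $d=2$, the error is at most $32\log_2r+48$.*

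## 3 Many Remaining Matches

With more matches per team, two teams can meet so often that $k$ extra points no longer help them. This makes a much larger margin hard.

**Theorem 11.** *There is a constant $c_1$ such that for all fixed integers $k\ge1$ and $r\ge c_1k$, it is NP-hard to distinguish $r$-leagues with $\Delta=0$ from $r$-leagues with $\Delta>k$. This holds even if each team has at most $c_1k$ remaining matches.*

*Proof.* We apply Theorem 3 with parameter $1$. Then $N$ is an absolute constant, and in the negative case every labeling satisfies less than half of the edges.

Two distinct pairs $(u,\alpha)$ and $(u',\alpha')$ in $A\times\Sigma_A$ are in *conflict* if $u=u'$, or if $u$ and $u'$ have a common neighbor $v$ with $\pi_{uv}(\alpha)\ne\pi_{u'v}(\alpha')$. Each pair is in at most $N^3$ conflicts. Put
$$m=2kN,\qquad J=2(m+k)+1,\qquad\lambda=N^3J .$$
For each pair $(u,\alpha)$ and each index $i\in\{1,\dots,2k\}$ we create a team $t_{u,\alpha,i}$ with allowance $\lambda+m$. Let $X_u$ be the set of teams created for $u$, so that $2k\le|X_u|\le m$. There are two kinds of matches.

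- For each $u\in A$ there is a *main match*. It consists of $X_u$, of $\lambda-|X_u|+2k$ fillers with allowance $\lambda-1$, and of $r-\lambda-2k$ free fillers.
- Any two teams with the same index and conflicting pairs play $J$ *duels*. Each duel is completed by $r-2$ new free fillers.

The construction needs $r\ge\lambda+2k$, and each team plays at most $\lambda+1$ matches. Both numbers are at most $c_1k$ for an absolute constant $c_1$.

Suppose that $\sigma$ satisfies all edges, and call the teams $t_{u,\sigma(u),i}$ *chosen*. We rank the main match of $u$ from the bottom as follows: the unchosen teams of $X_u$, the fillers with allowance $\lambda-1$, the $2k$ chosen teams, and the free fillers. The first two classes receive exactly the values $0,\dots,\lambda-1$.

No two chosen teams play a duel. So in each duel we can give $0$ and $1$ points to the two teams that are not fillers, in such a way that a chosen team always gets $0$. A chosen team then receives less than $\lambda+2k\le\lambda+m$ points in total. An unchosen team of $X_u$ receives at most $m+N^3J=\lambda+m$. Hence $\Delta=0$.

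Conversely, suppose that no allowance is exceeded by more than $k$. Call a team of $X_u$ *heavy* if it receives at least $\lambda$ points in its main match. The other teams of $X_u$ and the fillers with allowance $\lambda-1$ receive distinct values in $\{0,\dots,\lambda+k-1\}$. So at most $|X_u|-k$ teams of $X_u$ are not heavy. In total there are at least $k|A|$ heavy teams, and some index $i$ has at least $|A|/2$ of them.

A heavy team receives at most $m+k$ points in its duels. Two teams that play $J$ duels receive at least $J>2(m+k)$ points in them together. Thus the pairs of the heavy teams with index $i$ are free of conflicts. They label at least half of the vertices of $A$, and these labels agree at all common neighbors. We can extend them to a labeling that satisfies every edge at these vertices. All vertices of $A$ have the same degree, so at least half of the edges are satisfied. ∎

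### 3.1 One point suffices for debating

We finish with an algorithm whose error does not depend on the number of matches. A *split decision* for a match is an orientation of the complete graph on its teams, in which each team scores its out-degree. The proper rankings are exactly the acyclic orientations.

Let $z$ be the smallest possible highest final score when split decisions are allowed. Then $z\le\omega$. Every edge is now an independent game between two teams for one point. So we can compute $z$ and corresponding split decisions in polynomial time with maximum flows [20].

Call the strongly connected components of a match its *clusters*. They are linearly ordered, with all arcs between clusters pointing from higher to lower ones. A team scores the number of teams in lower clusters plus its out-degree inside its own cluster. Let $H$ be the bipartite graph that joins each team to the clusters containing it. Clusters of different matches are different vertices of $H$.

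**Lemma 12.** *In polynomial time we can change the split decisions so that $H$ becomes a forest and all final scores stay the same.*

*Proof.* Suppose that $H$ has a cycle $u_1,S_1,u_2,\dots,u_j,S_j,u_{j+1}=u_1$, with teams $u_i$ and clusters $S_i$. In each $S_i$ we reverse a directed path from $u_i$ to $u_{i+1}$. This moves one point from $u_i$ to $u_{i+1}$, so altogether no final score changes.

We repeat this as long as all $S_i$ are strongly connected. Each repetition lowers the out-degree of $u_1$ inside $S_1$, and this degree is positive while $S_1$ is strongly connected. So some cluster splits after fewer than $r$ repetitions. Clusters never merge, because we only reverse arcs inside them. There are at most $r|M|$ clusters, so $H$ is a forest after at most $r|M|$ splits. ∎

**Lemma 13.** *If $H$ is a forest, we can find in polynomial time an outcome in which no final score is more than $\lfloor(r-1)/2\rfloor$ higher than under the split decisions.*

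*Proof.* Root each component of $H$ at a team. Then every cluster has a parent team, and every team has at most one parent cluster. In each match we keep the order of the clusters. Inside a cluster $S$ we put the parent team last. Above it we put the other teams, in increasing order of their old out-degree inside $S$. The parent team gains nothing in this match.

Consider the $i$-th lowest of the other teams, where $1\le i\le|S|-1\le r-1$. Its new out-degree inside $S$ is $i$. The $i$ lowest of the other teams form a nonempty proper subset of $S$, so some old arc inside $S$ leaves this subset. Hence their old out-degrees inside $S$ add up to more than $\binom i2$. Our team has the largest of these degrees. It is an integer greater than $(i-1)/2$, and thus at least $i/2$. So the team gains at most $\lfloor i/2\rfloor\le\lfloor(r-1)/2\rfloor$ points.

A team can gain points only in its parent cluster, so this also bounds its total gain. ∎

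Lemmas 8, 12 and 13 give an algorithm that matches Theorem 11 up to a constant factor.

**Theorem 14.** *For $r$-leagues with any number of remaining matches, there is a polynomial time algorithm with error $\lfloor(r-1)/2\rfloor$. Moreover, $z\le\omega\le z+\lfloor(r-1)/2\rfloor$.*

For $r=3$ and $r=4$, it is NP-hard to decide whether $\Delta=0$, even with at most two remaining matches per team [17]. We obtain the exact answer in these cases.

**Corollary 15.** *Unless $\mathsf P=\mathsf{NP}$, the smallest integer error achievable in polynomial time for $3$-leagues and for $4$-leagues is exactly one point.*

In a debating league, the single number $z$ thus settles almost every case. A team whose best possible total exceeds $z$ can still win, at least on a favorable tie-break. A team whose best possible total is below $z$ cannot. Only for the teams that can reach exactly $z$ does the question remain open to debate.
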